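\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{The Instance-Wise Complexity of Best-Arm Identification\\ with Multiple Optima at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner faces $K$ Gaussian arms, knows that exactly $M$ of them are optimal, and must return an optimal arm with probability $1-\delta$. For $M>1$, the optimal cost on a given instance has been described only in the limit $\delta\to0$. We determine it for every instance, every $M$ and every $\delta\le0.1$, up to universal constant factors in the cost and in $\delta$. The answer is an explicit formula whose case $M=1$ is the recently proved gap-entropy conjecture. For large $M$ it has a phase transition at $\delta=M^{-1/2}$, above which the cost is polynomial in $1/\delta$. For example, if $K\ge2M$ and all gaps equal $\Delta$, the cost is $\Theta\big(K\Delta^{-2}\log(1+1/(M\delta^2))\big)$. The cause is that a learner cannot certify one optimal arm without counting the nearly optimal arms to within $O(\delta M)$. We also give a single algorithm, which knows nothing about the means and attains the formula on all instances up to an iterated-logarithm factor. This factor is unavoidable already for two arms.
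\end{abstract}
\begin{IEEEkeywords}
Multi-Armed Bandits, Multiple Correct Answers, Instance Optimality, Gap Entropy.
\end{IEEEkeywords}

\section{Introduction}
In fixed-confidence best-arm identification (BAI), a learner samples unknown distributions until it can name one of largest mean with error probability at most $\delta$. The basic question is how many samples a given instance requires.

For a unique best arm there are now two answers. Garivier and Kaufmann \cite{GK} found the leading constant as $\delta\to0$. The gap-entropy theorem, conjectured by Chen and Li \cite{CL} and proved in 2026 \cite{AKL,YZZ}, gives the order of the cost uniformly in the instance and in $\delta$. For a known number $M$ of optimal arms, Truong \cite{Truong} studied the limit $\delta\to0$. This paper gives the uniform answer for every $M$.

\subsection{Motivation}
Many optimal arms ought to make the task easier, because a small random subset of the arms already contains one. The limit $\delta\to0$ cannot show this. In that limit the cost has order $H\log(1/\delta)$, where $H$ is the sum of the inverse squared gaps, whatever the value of $M$.

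Subsampling suggests instead a cost of $(H/M)\log(1/\delta)$. This is also wrong, because the learner has to know when it may stop. Suppose that $M+j$ arms look optimal. Any $j$ of them could be worse than the others by an invisible amount, so a learner that stops errs with probability about $j/(M+j)$. It must therefore check that $j=O(\delta M)$. We show that this approximate counting problem determines the complexity, and we solve it for arbitrary gaps.

\subsection{Related Work}
Degenne and Koolen \cite{DK} developed the asymptotic theory of pure exploration with several correct answers, and \cite{Truong} adapts Track-and-Stop to a known number of ties. Simchowitz, Jamieson and Recht \cite{SJR} showed that such limits can miss the dominant cost at moderate confidence. For $M=1$, Chen, Li and Qiao \cite{CLQ} proved the gap-entropy lower bound under extra assumptions. Aronow, Kallus and Lopatto \cite{AKL} and Yao, Zhao and Zhou \cite{YZZ} settled the conjecture. Their lower bounds raise one arm to a tie with the best, which need not force a noticeable error once $M>1/\delta$. Nearly tight bounds for the different task of finding all of the top $M$ arms appear in \cite{CLQk}; our term $F_u$ below has an analogue there.

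The benefit of many good arms has been quantified when a tolerance is supplied \cite{RK}, when no certified stopping is required \cite{KJ}, and for fixed budgets and regret \cite{dH,Ji}. On the counting side, Lee and Valiant \cite{LV} found the optimal cost of estimating the fraction of positive coins in an infinite population with a known gap. Gu, Li and Xu \cite{GLX} treat exact counting of noisy bits with one noise level. Here we need bounds for each fixed finite list of unequal gaps.

Several tools are borrowed. Deriving entropy from disjoint windows of sample counts goes back to \cite{CLQ} and is used in \cite{AKL,YZZ}. Our clone coupling adapts the mixture decomposition of \cite{FMT} to adaptive sampling, in the spirit of \cite{SJR}. Threshold tests weighted by gap scale, followed by a confirmation and repeated in trials, are used in \cite{AKL}. Our counter is a multilevel Monte Carlo estimator \cite{Giles}. Appendix~\ref{app:pilot} uses elimination schemes of the kind in \cite{EMM,KKS,CLQ}.

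\subsection{Contributions}
Let $\Gamma(\mu,\delta)$ be the explicit quantity in Definition~\ref{def:phi}.
\begin{itemize}
\item \textbf{Lower Bound:} On every instance $\mu$ with randomly ordered arms, every $\delta$-PAC algorithm needs $\Omega(\Gamma(\mu,2\delta))$ samples in expectation (Theorem~\ref{thm:lower}).
\item \textbf{Matching Upper Bound:} For every $\mu$, some $\delta$-PAC algorithm uses $O(\Gamma(\mu,\delta/2))$ samples in expectation on all orderings of $\mu$ (Theorem~\ref{thm:upper}).
\item \textbf{One Algorithm for All Instances:} An algorithm given only $K$, $M$ and $\delta$ attains $\Gamma(\mu,c\delta)$ up to a $\log\log$ factor, where $c>0$ is universal (Theorem~\ref{thm:univ}). Its error guarantee does not need exact ties: for any means, it returns an arm outside the best $M$ with probability at most $\delta$.
\end{itemize}

\subsection{Notations}
Logarithms are natural. The letters $c,C$ denote positive universal constants. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when $x\lesssim y\lesssim x$. The binary relative entropy is $\mathrm{kl}$. A number $x\ge1$ has \emph{level} $r$ if $4^r\le x<4^{r+1}$.

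\section{Hardness Profiles}
A \emph{profile} is a finite list $g_1\ge g_2\ge\cdots$ of numbers that are at least $1$. We set $g_k=0$ beyond the end of the list. Let $H_r$ be the sum of the entries of level $r$. For a fixed integer $M\ge1$ and real $u\ge1$, define
\begin{gather*}
H=\sum_k g_k,\qquad \Ent=\sum_r\frac{H_r}{H}\log\frac{H}{H_r},\qquad G=H(1+\Ent),\\
F_u=\max_{k\le M}\,g_k\log\Big(1+\frac ku\Big),\qquad V_u=\bigg(\sum_{k\le u}\sqrt{\frac{g_k}{k}}\bigg)^2 .
\end{gather*}
All of these are zero for the empty profile. The quantity $\Ent$ is the gap entropy of \cite{CL}. The next lemma is proved in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
(a) $G$ is the minimum of $\sum_rH_r\log(e/w_r)$ over weights $w_r\ge0$ with $\sum_rw_r\le1$. Merging two profiles gives $G(g\cup g')\le2G(g)+2G(g')$.

(b) Let $A\ge1$, and suppose $g_k\le A\,g'_{\lceil k/A\rceil}$ for all $k$. Then each of $H,G,F_u,V_u$ at $g$ is at most $C_A$ times its value at $g'$, where $C_A$ depends only on $A$.

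(c) For $u,x\ge1$ we have $\sum_{k\le u}g_k\le V_u$, $\ G((g_k)_{k\le u})\lesssim V_u$ and $V_{xu}\lesssim xV_u$.
\end{lemma}

\section{Problem Setup}
Fix $1\le M<K$ and $0<\delta\le0.1$. Arm $a$ yields independent $\mathcal N(\mu_a,1)$ samples. Let $\calS$ be the set of $\mu\in[0,1]^K$ whose maximum $\mu^*$ is attained exactly $M$ times. Arm $a$ has \emph{gap} $\Delta_a=\mu^*-\mu_a$ and \emph{hardness} $\Delta_a^{-2}$. The hardness values of the $n=K-M$ suboptimal arms form the profile $h=(h_1,\dots,h_n)$ of $\mu$. We write $h^{(x)}$ for $h$ with its $\lfloor x\rfloor$ largest entries deleted.

\paragraph{Fixed-Confidence Guarantee}
A possibly randomized algorithm samples adaptively, stops at time $\tau$ and returns an arm. It is \emph{$\delta$-PAC} if, on every $\mu\in\calS$, it stops almost surely and returns an optimal arm with probability at least $1-\delta$.

\paragraph{Sample Complexity}
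As in \cite{CL,AKL,YZZ}, the complexity of an instance is
\[
\calL(\mu,\delta)=\inf_{\delta\text{-PAC algorithms}}\ \frac1{K!}\sum_{\pi}\E_{\pi\mu}[\tau],
\]
where $\pi$ runs over the permutations of the arms. The algorithm may be designed for $\mu$, but it must be correct on all of $\calS$.

\paragraph{The Formula}
Throughout the paper,
\[
s=\delta M,\qquad \sigma=\max(1,s),\qquad \Lambda=\frac1{M\delta^2}=\frac{M}{s^2}.
\]
\begin{definition}\label{def:phi}
For a profile $g$, let
\[
\Phi(g)=H\log(1+\Lambda)+\min(1,\Lambda)\,G+M F_{\sigma^2}+\frac{M}{\sigma^2}\,V_{\min(\sigma^2,M)} .
\]
Set $\Gamma(\mu,\delta)=\Phi(h^{(s)})$.
\end{definition}
The first two terms are the cost of discarding suboptimal arms. The last two are the cost of searching the apparently optimal arms for suboptimal ones. For fixed $g$, multiplying $\delta$ by a constant changes $\Phi(g)$ by at most a constant factor. Hence $\Gamma(\mu,x\delta)\asymp\Phi(h^{(xs)})$ for each fixed $x>0$, and we state the theorems in terms of $\Phi$.

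\section{General Lower Bound}
\begin{theorem}\label{thm:lower}
For all $1\le M<K$, $\mu\in\calS$ and $0<\delta\le0.1$,
\[
\calL(\mu,\delta)\ge c\,\Phi(h^{(2s)}).
\]
\end{theorem}
\begin{remark}\normalfont
Theorem~\ref{thm:upper} gives $\calL(\mu,\delta)\le C\Phi(h^{(s/2)})$. Together the two bounds have the following consequences.
\begin{itemize}
\item If $\delta<1/(2M)$, nothing is deleted and $\calL\asymp\Phi(h)$. For $M=1$ this reads $\calL\asymp H(\log(1/\delta)+\Ent)$, which is the gap-entropy theorem.
\item By Lemma~\ref{lem:profile}(b), the bounds also have the same order whenever $h_{\lfloor s/2\rfloor+1}\lesssim h_{\lceil4s\rceil}$. In general they differ by a constant factor in $\delta$, like the truncated norms in instance-optimal identity testing \cite{VV}.
\item If $K\ge2M$ and all gaps equal $\Delta$, then $\calL\asymp K\Delta^{-2}\log(1+\Lambda)$. For $K=2M$ and $\delta\ge M^{-1/2}$ this is $\Delta^{-2}\delta^{-2}$, independently of $K$.
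\item The last term can dominate. Take $n=M$, $\delta=M^{-1/2}$ and $h_k=M/\max(k,4s)$. Then it has order $M\log^2M$, while the other terms are $O(M\log M\log\log M)$.
\item As $\delta\to0$ the cost has order $H\log(1/\delta)$, in agreement with \cite{Truong}. However, the bound $T^*(\mu)\,\mathrm{kl}(1-\delta,\delta)$ stated there, with its closed form for $T^*$, cannot hold at every $\delta$, since it is $\Omega(K\Delta^{-2})$ in the equal-gap example. The minimization leading to that closed form drops the requirement that the alternative have $M$ optimal arms.
\end{itemize}
\end{remark}

\subsection{Reduction to Counting}
Call a procedure \emph{symmetric} if it first places the arms in uniformly random positions and afterwards sees only positions. Let $N_a$ be the number of samples it takes from arm $a$. For $\nu\in[0,1]^K$ and a set $J$ of suboptimal arms of $\nu$, let $\nu^J$ be obtained by raising the means in $J$ to $\max_a\nu_a$. We abbreviate $\nu^{\{a\}}$ to $\nu^a$. For a procedure that accepts or rejects, $f(\nu)$ denotes its acceptance probability.

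\begin{definition}
Let $\nu$ have at least $j$ suboptimal arms. A \emph{$(j,B)$-counter at $\nu$} is a symmetric procedure that never takes more than $B$ samples and satisfies $f(\nu)\ge0.95$ and $f(\nu^J)\le0.05$ for all $|J|=j$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Let a $\delta$-PAC algorithm have permutation-averaged cost $L<\infty$ on $\mu$. Let $q=\lfloor2s\rfloor<n$, and let $1\le j_0\le q+1$ be an integer. Then there are a set $J$ and an integer $1\le j\le j_0$, with $|J|+j\le q+1$, such that $\mu^J$ has a $(j,C\sigma^2L/j_0^2)$-counter.
\end{lemma}
\begin{proof}
Symmetrize the algorithm. It remains $\delta$-PAC, and $\E_\mu\tau=L$. For every nonempty $J$ and every finite $B$,
\begin{equation}\label{eq:tie}
\Pp_{\mu^J}(\tau\le B)\le\delta\,\frac{M+|J|}{|J|}.
\end{equation}
To see this, lower any $|J|$ optimal arms of $\mu^J$ by a small $\eta>0$. The result lies in $\calS$, so one of these arms is returned by time $B$ with probability at most $\delta$. Let $\eta\to0$, and average over the choice of the lowered arms.

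Now run the algorithm for at most $10L$ samples and accept if it stops. Then $f(\mu)\ge0.9$, while \eqref{eq:tie} gives $f(\mu^J)\le0.6$ whenever $|J|=q+1$. Put $\gamma=0.1j_0/(q+1)$. Starting from $J=\emptyset$, repeatedly add $\min(j_0,q+1-|J|)$ arms to $J$ in a way that lowers $f(\mu^J)$ by at most $\gamma$. Reaching $|J|=q+1$ would take at most $2(q+1)/j_0$ steps and lose at most $0.2$, which is impossible. So at some $J$, every addition of the prescribed size $j$ lowers $f$ by more than $\gamma$. Repeat the procedure $C\gamma^{-2}$ times, and accept if the acceptance frequency exceeds $f(\mu^J)-\gamma/2$. Since $q+1\le3\sigma$, this is the required counter.
\end{proof}

\subsection{Clones}
Fix a symmetric procedure with a bounded number of samples, an instance $\nu$, an arm $a$ and an integer $t\ge0$. Let $\calB$ be a set of other arms with $|\nu_b-\nu_a|\le D$ for all $b\in\calB$.

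Call a block $x\in\mathbb R^t$ \emph{typical} if $|\sum_i(x_i-\nu_a)|\le2\sqrt t$. The first $t$ samples of $a$ are typical with probability at least $0.95$. Let $Q$ be their law given that they are typical. On typical blocks, the likelihood ratio of $\nu_b$ to $\nu_a$ is at least $e^{-2D\sqrt t-D^2t/2}\ge e^{-2-D^2t}$. So the law of the first $t$ samples of $b\in\calB$ is at least $0.1e^{-D^2t}Q$ as a measure.

We may therefore declare each $b\in\calB$ a \emph{clone}, independently with probability $0.1e^{-D^2t}$. A clone draws its first block from $Q$, and a non-clone draws it from the residual law. Arm $a$ is a clone if its block is typical. A clone is \emph{opened} when it is sampled for the $(t+1)$st time.

The first blocks of the clones are i.i.d., and the clones are assigned to their positions uniformly. So this assignment can be deferred. Give the clones independent uniform marks in $[0,1]$. The $i$th position to be opened receives the clone with the $i$th smallest mark. When the procedure ends, the unopened clones are assigned to the remaining positions uniformly, using fresh randomness. This reproduces the law of the experiment.

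Call a clone \emph{hidden} if its mark exceeds $15/16$, and \emph{visible} otherwise. Three facts follow.
\begin{itemize}
\item[(C1)] The arms of $\calB$ are hidden independently, each with probability $p=e^{-D^2t}/160$.
\item[(C2)] Arm $a$ is a visible clone with probability at least $7/8$.
\item[(C3)] If $a$ is a visible clone and $N_a\le t$, then no hidden clone is opened.
\end{itemize}

\begin{lemma}\label{lem:arm}
The following holds for every sufficiently large universal integer $C_0$. Consider a $(j,B)$-counter at $\nu$, and integers $u\ge j^2$ and $k\ge C_0u$. Suppose $\nu$ has at least $k$ optimal arms and at least $k$ suboptimal arms of gap at most $D$. Then every arm $a$ of gap at most $D$, optimal or not, satisfies
\[
\Pp_\nu\Big(N_a>\frac{\log(k/u)}{2D^2}\Big)\ge\frac12 .
\]
\end{lemma}
\begin{proof}
Take $t=\lfloor\log(k/u)/(2D^2)\rfloor$, so that $p\ge\sqrt{u/k}/160$. Let $\calB$ consist of $k-1$ optimal arms and a set $\calB_0$ of $k-1$ suboptimal arms of gap at most $D$, all different from $a$. Apply the construction under $\nu$, and also under $\nu^J$ for a uniformly random $j$-subset $J$ of $\calB_0$.

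Let $\calE$ be the event that the counter accepts, $a$ is a visible clone and $N_a\le t$. By (C3), we can decide $\calE$ without using the mean of any hidden clone. So the probability of $\calE$, given the multiset of means of the non-hidden arms of $\calB$, is the same function of that multiset in both experiments.

The multiset is determined by two independent objects. The first is the number of non-hidden optimal arms in $\calB$, which is $\Bin(k-1,1-p)$ in one experiment and $\Bin(k-1+j,1-p)$ in the other. The second is the set of non-hidden suboptimal arms in $\calB$. Its size is $\Bin(k-1,1-p)$ or $\Bin(k-1-j,1-p)$, and given its size it is a uniform subset of $\calB_0$ in both cases.

By unimodality, the total variation distance between $\Bin(N,1-p)$ and $\Bin(N+1,1-p)$ is at most the largest atom of the former, which is $O((Np)^{-1/2})$. The two probabilities of $\calE$ thus differ by at most $Cj/\sqrt{kp}\lesssim(u/k)^{1/4}$. This is below $0.1$ for large $C_0$. Hence $\Pp_\nu(\calE)\le0.15$, and (C2) gives $\Pp_\nu(N_a\le t)\le0.15+0.05+1/8<1/2$.
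\end{proof}

The next lemma makes no correctness assumption on the procedure.

\begin{lemma}\label{lem:entropy}
Let $A$ be a set of suboptimal arms of $\nu$, with profile $g$. Suppose a symmetric procedure with a bounded number of samples satisfies $\Pp_\nu(N_a\ge\Delta_a^{-2})\ge1/2$ for all $a\in A$. Then $\sum_{a\in A}\E_\nu N_a\gtrsim G(g)$.
\end{lemma}
\begin{proof}
In each nonempty level $r$, choose an arm of $A$ minimizing $\Delta_a^2\E N_a$, and call the minimum $x_r$. Then $x_r\ge1/2$ and $\sum_{a\in A}\E N_a\ge\sum_rH_rx_r$. We claim that, for $x\ge1/2$, at most $Ce^{9x}$ levels have $x_r\le x$.

The chosen arm $a$ of such a level satisfies $\Pp(N_a\in W_a)\ge3/8$ for the window $W_a=[\Delta_a^{-2},8x\Delta_a^{-2}]$, by Markov's inequality. Keep every $d$th of these levels, where $d=\lceil\log_4(8x)\rceil+1$, so that the windows are disjoint. After dropping at most one more, $2v$ arms remain. Let $\calB$ be the harder half.

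Suppose $v\ge5120e^{8x}$. For an arm $a$ in the easier half, use clones with $D=\Delta_a$ and $t=\lfloor8x\Delta_a^{-2}\rfloor$. Then $pv\ge32$. Let $U$ be the number of unopened clones in $\calB$. The unopened clones are exchangeable in the final assignment, so
\[
\E\,\#\{b\in\calB:N_b\in W_a\}\ge\E\big[U\,\bone\{a\text{ is a clone},\ N_a\in W_a\}\big].
\]
By (C1) and Chebyshev's inequality, $\calB$ has at least $pv/2$ hidden clones with probability at least $7/8$. By (C2) and (C3), the right side is therefore at least $\frac{pv}2(\frac38-\frac18-\frac18)\ge2$. Summing over the $v$ disjoint windows gives $|\calB|\ge2v$, a contradiction. So the number of levels is at most $d(2v+1)\lesssim e^{9x}$, as claimed.

The $i$th smallest $x_r$ thus satisfies $i\le Ce^{9x_r}$. Since $x_r\ge1/2$, we get $\sum_re^{-C'x_r}\le1$ for a universal $C'$. Lemma~\ref{lem:profile}(a) now gives $G\le\sum_rH_r(1+C'x_r)\lesssim\sum_rH_rx_r$.
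\end{proof}

\subsection{The Effect of Raising One Arm}
\begin{lemma}\label{lem:step}
There is a universal $c_1>0$ with the following property. Let $\nu$ have $m$ optimal arms, and let a symmetric procedure take at most $B$ samples. Let $A$ be a nonempty set of suboptimal arms with $B\le c_1m\Delta_a^{-2}$ for all $a\in A$. Let $n_r$ of them have hardness of level $r$, and put $Z=\sum_r2^r\sqrt{n_r}$. Then some $a\in A$ satisfies
\[
f(\nu^a)\ge f(\nu)-\frac{C}{\sqrt m}\Big(1+\frac{\sqrt B}{Z}\Big).
\]
\end{lemma}
\begin{proof}
We construct approximate likelihood ratios of $\nu^a$ to $\nu$ and show that they are almost uncorrelated. Let $T$ be the set of optimal arms and $\nu^*$ their mean. Let $W_b(i)$ be the sum of $\nu^*-X$ over the first $i$ samples $X$ of arm $b$, and let $W_b^*=\max_{0\le i\le N_b}W_b(i)$. For $a\in A$ define
\begin{gather*}
\ell_{ab}(i)=e^{\Delta_aW_b(i)-i\Delta_a^2/2},\qquad y_{ab}=\min(\ell_{ab}(N_b),3),\qquad S_a=\frac1{m+1}\sum_{b\in T\cup\{a\}}y_{ab},\\
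\bar S_a=\max(S_a,\tfrac12),\qquad R_a=\frac{y_{aa}}{\ell_{aa}(N_a)\,\bar S_a}\le\frac1{\bar S_a}\le2 .
\end{gather*}
The density of $\Pp_\nu$ with respect to $\Pp_{\nu^a}$ is $\ell_{aa}(N_a)$. Under $\nu^a$, the arms of $T\cup\{a\}$ are exchangeable. So every statistic $\phi\ge0$ that is invariant under permuting these arms satisfies
\begin{equation}\label{eq:transfer}
\E_\nu[R_a\phi]=\E_{\nu^a}[y_{aa}\phi/\bar S_a]=\E_{\nu^a}[\phi\min(1,2S_a)].
\end{equation}
In particular, $f(\nu^a)\ge\E_\nu[R_a\bone\{\text{accept}\}]$.

\emph{Means.} Work under $\nu^a$. By Kolmogorov's inequality, each $b\in T\cup\{a\}$ has $\ell_{ab}(i)\ge0.9$ for all $i\le\Delta_a^{-2}/2000$ with probability at least $0.9$. These events are independent, so except with probability $C/m$ they hold for at least $0.8(m+1)$ arms. With $c_1=1/20000$, at most $0.1m$ arms receive more than $\Delta_a^{-2}/2000$ samples. Then $S_a\ge0.63$. Consequently
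\begin{equation}\label{eq:mean}
\Pp_{\nu^a}(S_a<\tfrac12)\le C/m,\qquad \E_\nu R_a\ge1-C/m .
\end{equation}

\emph{Products.} For $a\ne a'$, we have $\E_\nu[R_aR_{a'}]=\E_{\nu^{\{a,a'\}}}[y_{aa}y_{a'a'}/(\bar S_a\bar S_{a'})]$. Replace $S_a$ and $S_{a'}$ by the corresponding averages $S_a'$ and $S_{a'}'$ over $T\cup\{a,a'\}$. This changes the integrand by $O(1/m)$. By exchangeability we may then replace $y_{aa}y_{a'a'}$ by the average of $y_{ab}y_{a'b'}$ over distinct $b,b'$ in that set. This average is at most $\frac{m+2}{m+1}S_a'S_{a'}'$. Hence
\begin{equation}\label{eq:cross}
\E_\nu[R_aR_{a'}]\le1+C/m .
\end{equation}

\emph{Squares.} By \eqref{eq:transfer}, $\E_\nu R_a^2\le\E_{\nu^a}[1/\bar S_a]\le1+2\E_{\nu^a}(1-S_a)_+$. Let $\chi_{ab}=\bone\{W_b^*\ge1/\Delta_a\}$. Let $\tilde\ell_{ab}$ be $\ell_{ab}$ evaluated at $N_b$ or at the first $i$ with $W_b(i)\ge1/\Delta_a$, whichever is earlier. Before this crossing $\ell_{ab}<e$, so $y_{ab}\ge\tilde\ell_{ab}-\tilde\ell_{ab}\chi_{ab}$.

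Under $\nu^a$, the sum $\sum_{b\in T\cup\{a\}}(\tilde\ell_{ab}-1)$ is the final value of a martingale with at most $B$ increments, each of conditional variance $O(\Delta_a^2)$. Given a crossing, the overshoot is stochastically at most $|\mathcal N(0,1)|$. As $\Delta_a\le1$, this gives $\E_{\nu^a}[\tilde\ell_{ab}\chi_{ab}]\lesssim\E_{\nu^a}\chi_{ab}$. Therefore
\[
\E_{\nu^a}(1-S_a)_+\lesssim\frac{\Delta_a\sqrt B}{m}+\E_{\nu^a}\phi_a,\qquad \phi_a=\frac1{m+1}\sum_{b\in T\cup\{a\}}\chi_{ab}.
\]
By \eqref{eq:transfer} and \eqref{eq:mean}, $\E_{\nu^a}\phi_a\le2\E_\nu\phi_a+C/m$. We obtain
\begin{equation}\label{eq:square}
\E_\nu R_a^2\le1+\frac Cm\Big(1+\Delta_a\sqrt B+\sum_{b\in T}\E_\nu\chi_{ab}\Big).
\end{equation}

\emph{Averaging.} Give an arm $a\in A$ of level $r$ the weight $\omega_a=2^r/(Z\sqrt{n_r})$. The weights sum to one, and their squares sum to $4^r/Z^2$ on each nonempty level. Hence $\sum_a\omega_a^2\Delta_a\le1/Z$ and $\sum_a\omega_a^2\chi_{ab}\le2(W_b^*)^2/Z^2$. Doob's inequality gives $\sum_{b\in T}\E_\nu(W_b^*)^2\le4B$. For $R=\sum_a\omega_aR_a$, the bounds \eqref{eq:mean}--\eqref{eq:square} yield
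\[
\E_\nu(R-1)^2\lesssim\frac1m\Big(1+\frac{\sqrt B}{Z}+\frac B{Z^2}\Big).
\]
The lemma follows from $\sum_a\omega_af(\nu^a)\ge f(\nu)-\E_\nu|R-1|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $q=\lfloor2s\rfloor$ and $g=h^{(q)}$, which we may assume nonempty. All functionals are evaluated at $g$. Fix a symmetrized $\delta$-PAC algorithm with cost $L<\infty$ on $\mu$. Put
\[
j_0=\max\big\{1,\ \min\big(q+1,\lfloor\sqrt{M/C_0}\rfloor\big)\big\},\qquad u=j_0^2\asymp\min(\sigma^2,M).
\]
Lemma~\ref{lem:reduce} gives a $(j,B)$-counter at some $\nu=\mu^J$, with $j\le j_0$ and $B\lesssim\sigma^2L/u$. Since $|J|+j-1\le q$, the profile of $\nu^{J'}$ dominates $g$ entrywise whenever $|J'|\le j-1$. We first show that
\begin{equation}\label{eq:count}
B\gtrsim\frac MuV_u+MF_u+H\log\Big(1+\frac Mu\Big)+G .
\end{equation}

Suppose $M<C_0$. Then $j=u=1$, and the right side is $O(G)$. Let $a$ be suboptimal in $\nu$. The event $\{\text{accept},\ N_a\le\Delta_a^{-2}\}$ depends on at most $\Delta_a^{-2}$ samples of $a$. So its probabilities under $\nu$ and $\nu^a$ differ by at most the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which is below $0.4$. Thus $\Pp_\nu(N_a\le\Delta_a^{-2})\le1/2$, and Lemmas~\ref{lem:entropy} and \ref{lem:profile}(b) give \eqref{eq:count}.

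Otherwise $M\ge C_0u$, and we treat the four terms in turn.
\begin{itemize}
\item \emph{First term.} Suppose $B\le\gamma^2MV_u/u$ for a small universal $\gamma$. Let $|J'|\le j-1$, and let $g'$ be the profile of $\nu^{J'}$. Among its $u$ hardest suboptimal arms, let $A$ contain those of hardness at least $B/(c_1M)$. The others contribute at most $2\sqrt{uB/(c_1M)}\le\sqrt{V_u}/2$ to the sum $\sum_{k\le u}\sqrt{g_k'/k}\ge\sqrt{V_u}$. Level $r$ of $A$ contributes at most $4\cdot2^r\sqrt{n_r}$. Hence $Z\ge\sqrt{V_u}/8$. By Lemma~\ref{lem:step}, one more arm can be raised while lowering $f$ by at most $C(C_0^{-1/2}+8\gamma)/j_0$. This is at most $1/(2j_0)$ for large $C_0$ and small $\gamma$. After $j$ such steps we still have $f\ge0.45$, a contradiction.
\item \emph{Second term.} If $C_0u\le k\le M$ and $g_k>0$, apply Lemma~\ref{lem:arm} with $D=g_k^{-1/2}$ to every optimal arm. This gives $B\gtrsim Mg_k\log(1+k/u)$. If $k<C_0u$, then $g_k\log(1+k/u)\le kg_k/u\lesssim V_u/u$, which the first term covers.
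\item \emph{Third term.} Let $k_1=\lceil\sqrt{C_0uM}\rceil$, so that $C_0u\le k_1\le M$. For $k\ge k_1$ with $g_k>0$, apply Lemma~\ref{lem:arm} with the integer $k_1$ and $D=g_k^{-1/2}$ to the $k$th hardest suboptimal arm of $\nu$. Its expected number of samples is $\gtrsim g_k\log(1+M/u)$. By Lemma~\ref{lem:profile}(c), the indices $k<k_1$ contribute $\lesssim\sqrt{M/u}\,V_u\log(1+M/u)\lesssim MV_u/u$.
\item \emph{Fourth term.} Let $a$ be a suboptimal arm of $\nu$ outside the $C_0u$ hardest. Lemma~\ref{lem:arm} with $k=C_0u$ and $D=\Delta_a$ gives $\Pp_\nu(N_a\ge\Delta_a^{-2})\ge1/2$. By Lemmas~\ref{lem:entropy} and \ref{lem:profile}(b), $B\gtrsim G((g_k)_{k>C_0u})$. The remaining entries have $G\lesssim V_u$ by Lemma~\ref{lem:profile}(c), and Lemma~\ref{lem:profile}(a) joins the two parts.
\end{itemize}
This proves \eqref{eq:count}. We now use $L\gtrsim uB/\sigma^2$.

If $\sigma^2>M$, then $\sigma=s$, $u\asymp M$ and $L\gtrsim\Lambda(G+V_M)$. This suffices, because $H\log(1+\Lambda)\le\Lambda G$ and $MF_{\sigma^2}\le\Lambda\max_{k\le M}kg_k\le\Lambda V_M$.

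If $\sigma^2\le M$, then $u\asymp\sigma^2$. We get $L\gtrsim\Phi(g)$ with $H\log(1+M/\sigma^2)$ in place of the first term. This suffices if $s\ge1$. It also suffices if $s<1$ and $\delta\ge(M+1)^{-2}$, since then $\log(1+\Lambda)\lesssim\log(1+M)$.

Finally, let $\delta<(M+1)^{-2}$. By \eqref{eq:tie}, $\Pp_{\mu^a}(\tau\le t)\le\sqrt\delta$ for all $t$ and all suboptimal $a$. The change-of-measure inequality \cite[Lemma~1]{KCG}, applied at time $\min(\tau,t)$, states that
\[
\tfrac12\Delta_a^2\,\E_\mu N_a\ge\mathrm{kl}\big(\Pp_\mu(\tau\le t),\Pp_{\mu^a}(\tau\le t)\big).
\]
Letting $t\to\infty$ and summing over $a$ gives $L\ge H\log(1/\delta)\gtrsim H\log(1+\Lambda)$. \hfill$\square$

\section{The Count-and-Stop Strategy}\label{sec:alg}
If $n\le s$, a uniformly random arm is a $\delta$-PAC answer and costs nothing. From now on we assume $n>s$, and we set $q=\lfloor s/2\rfloor$ and $\beta=1/1000$.

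The strategy runs trials $m=1,2,\dots$ until one returns an arm. Each trial uses fresh samples and receives a \emph{hint} $(\hat\mu,g)$, where $\hat\mu\in\mathbb R$ and $g$ is a profile with $g_{\lceil\beta s\rceil}>0$. The hint is \emph{valid} for $\mu$ if
\[
g_k\ge h_{q+k}\ \text{ for all }k,\qquad |\hat\mu-\mu^*|\le g_1^{-1/2}/16 .
\]
Validity will be needed only for speed. Within a trial, all functionals refer to $g$, and
\[
\eps_0=g_{\lceil\beta s\rceil}^{-1/2},\qquad \theta=\hat\mu-3\eps_0/16,\qquad \rho_m=1+\lceil\log m\rceil .
\]
A valid hint gives $\mu^*-\eps_0/4\le\theta\le\mu^*-\eps_0/8$. The trial checks that not many more than $M$ arms lie above $\theta$, and then returns a random arm above $\theta$.

\subsection{Sampling Rule: A Family of One-Arm Tests}
The test $\mathrm{Test}(\theta,\eps,t,\alpha,w)$ takes $\eps,\alpha\in(0,1]$, a time $t\ge0$ and a probability vector $w$ on the levels. Let $r_*$ be the level of $\eps^{-2}$. Put $\alpha_r=\alpha(w_r+\bone\{r=r_*\})/2$ and $\xi_r=2^{-r-2}$. The test samples one arm, and $S_i$ denotes the sum of $\theta-X$ over the first $i\ge1$ samples. At step $i$ it stops and \emph{rejects} if
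\[
\xi_rS_i-i\xi_r^2/2\ge\log(1/\alpha_r)\quad\text{for some }r .
\]
Otherwise it stops and \emph{passes} if $i\ge t$ and $S_i\le i\eps/2$.

\begin{lemma}\label{lem:test}
Let the tested arm have mean $\lambda$.

(a) The pass probability is nondecreasing in $\lambda$. The length is always $\lesssim t+\eps^{-2}\log(2/\alpha)$.

(b) If $\lambda\ge\theta$, the test rejects with probability at most $\alpha$ and has expected length $\lesssim t+\eps^{-2}$.

(c) Suppose $\theta-\lambda\ge\frac34x^{-1/2}$, where $x\in[1,\eps^{-2}]$ has level $r$. Then the test passes with probability at most $e^{-t/(32x)}$ and has expected length $\lesssim x\log(2/(\alpha w_r))$.
\end{lemma}
\begin{proof}
(a) Increasing all samples preserves a pass. Since $\eps/4\le\xi_{r_*}\le\eps/2$, the inequality $S_i>i\eps/2$ implies $\xi_{r_*}S_i-i\xi_{r_*}^2/2\ge i\eps^2/16$. This bounds the length.

(b) Apply Ville's inequality to each supermartingale $\exp(\xi_rS_i-i\xi_r^2/2)$. For the length, use $\Pp(S_i>i\eps/2)\le e^{-i\eps^2/8}$.

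(c) The walk $S_i-i\eps/2$ has drift at least $d=x^{-1/2}/4$. By Ville's inequality, it is nonpositive at some $i\ge t$ with probability at most $e^{-d^2t/2}$. The walk $S_i-i\xi_r/2$ has drift at least $x^{-1/2}/2$, and the test has ended once this walk reaches $4\sqrt x\log(2/(\alpha w_r))$. Summing Gaussian tails bounds the expected length.
\end{proof}

For each $z\ge\beta s$ we define a test $Y_z$ that is meant to misclassify $O(z)$ arms. If $z\ge M$, it rejects without sampling. If $z<M$ and $g_{\lceil z\rceil}=0$, it passes without sampling. Otherwise
\[
Y_z=\mathrm{Test}\big(\theta,\ g_{\lceil z\rceil}^{-1/2},\ t_z,\ z/M,\ (H_r/H)_r\big),\qquad t_z=320\max_{k\ge z}g_k\log\frac{2k}{\lceil z\rceil}.
\]
For $z<M$, put $\kappa_z=G+H\log(M/z)+Mt_z$. This is nonincreasing in $z$.

\begin{lemma}\label{lem:Y}
Let the hint be valid, let $\beta s\le z<M$, and run $Y_z$ once on every arm. In expectation, at most $z$ optimal arms are rejected, at most $q+\lceil z\rceil-1+\lceil z\rceil/500$ suboptimal arms pass, and $O(\kappa_z)$ samples are used.
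\end{lemma}
\begin{proof}
If $g_{\lceil z\rceil}=0$, then $n\le q+\lceil z\rceil-1$ and the claims are immediate. Otherwise $t_z\ge g_{\lceil z\rceil}$, and Lemma~\ref{lem:test}(b) handles the optimal arms. The $q+\lceil z\rceil-1\lesssim z$ hardest suboptimal arms cost $\lesssim zt_z\log(2M/z)\lesssim Mt_z$, by part (a). For $k\ge\lceil z\rceil$, the arm of hardness $h_{q+k}$ satisfies part (c) with $x=g_k$. These arms cost $O(G+H\log(M/z))$ in total. The expected number of them that pass is at most $\sum_{k\ge\lceil z\rceil}(2k/\lceil z\rceil)^{-10}\le\lceil z\rceil/500$.
\end{proof}

\subsection{Stopping Rule: A Multilevel Count}
Let $z_i=2^i\beta s$, and let $I$ be the least $i\ge0$ with $z_i\ge\min(\beta s^2,M)$. Thus $I=0$ exactly when $s\le1$. For a large universal $C_1$, set
\[
\Xi=\sum_{i<I}\sqrt{z_i\kappa_{z_i}},\qquad \pi_i=\frac{C_1\Xi}{s^2}\sqrt{\frac{z_i}{\kappa_{z_i}}}\ \ge\ \frac{C_1z_i}{s^2}\ \ge\ \frac2{\beta s}\qquad(i<I).
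\]
One \emph{count} consists of three steps.
\begin{enumerate}
\item Run $Y_{z_I}$ on every arm $a$, and store the result $y_a\in\{0,1\}$, where $1$ means pass.
\item For each $i<I$ and each arm, independently make a Poisson$(\pi_i)$ number of comparisons. A comparison runs $Y_{z_i}$ and $Y_{z_{i+1}}$ on fresh samples, except that the stored result is used for $Y_{z_I}$. Let $U_i^+$ be the number of comparisons in which only $Y_{z_i}$ passes, and $U_i^-$ the number in which only $Y_{z_{i+1}}$ passes.
\item Accept if
\[
\hat N:=\sum_ay_a+\sum_{i<I}\frac{U_i^+-U_i^-}{\pi_i}\le M+0.6s\qquad\text{and}\qquad \hat D:=\sum_{i<I}\frac{U_i^++U_i^-}{\pi_i^2}\le(\beta s)^2 .
\]
\end{enumerate}
Given $y=(y_a)$, the variables $U_i^\pm$ are independent and Poisson. The conditional mean of $\hat N$ telescopes:
\begin{equation}\label{eq:tele}
\E[\hat N\mid y]=\bar N:=\sum_a\Pp(Y_{z_0}\text{ passes arm }a)\qquad\text{if }I\ge1 .
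\end{equation}
Trial $m$ makes $2\rho_m-1$ independent counts. It ends without an answer unless a majority of them accept.

\subsection{Decoding Rule}
The trial then draws candidate arms uniformly with replacement and runs $Y_{M/2}$ on each. A candidate that passes undergoes a \emph{confirmation}: it is sampled $\lceil512\eps_0^{-2}\log(1600m^2/\delta)\rceil$ more times, and it is returned if the mean of these samples is at least $\theta+\eps_0/16$. The trial gives up after $40$ confirmations.

The trial also gives up once it has used more than $C_2\rho_m\Phi(g)$ samples, for a large universal $C_2$. During decoding, this limit is checked only before a candidate is drawn.

\section{Correctness of the Stopping Rule}
\begin{lemma}\label{lem:sound}
Let the means be any $\lambda\in\mathbb R^K$, and rank the arms by decreasing mean, with ties broken arbitrarily. Let each hint depend arbitrarily on earlier observations. Then the strategy returns an arm of rank greater than $M$ with probability at most $0.9\delta$.
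\end{lemma}
\begin{proof}
Candidates are uniform. By Lemma~\ref{lem:test}(a), the probability that a drawn candidate is returned is nondecreasing in its mean. So the probability of returning a given arm is nonincreasing in its rank. This holds for the whole run, and also for one decoding phase given its past. We distinguish three kinds of error.

First, the returned arm may have rank in $(M,M+0.8s]$. Each such arm is returned with probability at most $1/M$, so the total is at most $0.8\delta$.

Second, its mean may be below the threshold $\theta$ of its trial. The confirmations bound this probability by $\sum_m40\delta/(1600m^2)\le0.05\delta$.

Third, trial $m$ may return an arm of rank in $(M,M+j]$, where $M+j$ is the number of means that are at least $\theta$, and $j>0.8s$. Condition on the past of this trial. We claim that one count accepts with probability at most
\[
p_j=5\beta\delta(M+j)/j\le7\beta .
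\]
The test $Y_{z_0}$ rejects each of the $M+j$ arms with probability at most $\beta\delta$. If $I=0$, acceptance needs at least $j-0.6s\ge j/4$ such rejections, and Markov's inequality proves the claim.

If $I\ge1$, then $\bar N\ge(1-\beta\delta)(M+j)\ge M+0.6s+j/5$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$, so a Poisson variable $U$ satisfies $\E e^{(x-x^2)U}\le e^{x\E U}$. Apply this to $U_i^\pm$ given $y$, with $x=\mp1/(\beta s\pi_i)$. By \eqref{eq:tele},
\[
\E\exp\Big(\frac{\bar N-\hat N}{\beta s}-\frac{\hat D}{(\beta s)^2}\Big)\le1 .
\]
On acceptance the exponent is at least $j/(5\beta s)-1$. So acceptance has probability at most $e^{1-j/(5\beta s)}\le5\beta s/j\le p_j$, as claimed.

A majority accepts with probability at most $4^{\rho_m-1}p_j^{\rho_m}\le p_j(28\beta)^{\rho_m-1}$. By monotonicity, decoding then returns a rank in $(M,M+j]$ with probability at most $j/(M+j)$. Errors of the third kind therefore have total probability at most $5\beta\delta\sum_m(28\beta)^{\rho_m-1}\le0.01\delta$.
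\end{proof}

\section{Sample Complexity Analysis}
We begin with some deterministic estimates, which are proved in Appendix~\ref{app:sums}.

\begin{lemma}\label{lem:sums}
Let $g$ be a nonempty profile. If $s\le1$, then $\kappa_{z_0}\lesssim\Phi(g)$. If $s>1$, then $\Xi^2/s^2\lesssim\Phi(g)$. In both cases $\kappa_{M/2}/M\lesssim\Phi(g)$, and
\begin{equation}\label{eq:res}
g_k\big(M/\sigma+\log(1/\delta)\big)\lesssim\Phi(g)\qquad\text{for all integers }k\ge\beta s .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:trial}
Trial $m$ always uses $O(\rho_m\Phi(g))$ samples. If its hint is valid for $\mu$, it returns an arm with probability at least $0.9$.
\end{lemma}
\begin{proof}
One candidate uses $O(t_{M/2}+\rho_m\eps_0^{-2}\log(1/\delta))=O(\rho_m\Phi(g))$ samples, by Lemmas~\ref{lem:test}(a) and \ref{lem:sums}. Together with the sample limit, this proves the first claim. Now let the hint be valid, and ignore the limit for the moment.

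If $s\le1$, then $q=0$ and $\lceil z_0\rceil=1$. By Lemma~\ref{lem:Y}, with probability at least $0.998$ no suboptimal arm passes, and the count accepts. Its expected cost is $O(\kappa_{z_0})$.

If $s>1$, Lemma~\ref{lem:Y} gives $\bar N\le M+0.51s$. Each $Y_{z_i}$ misclassifies $O(z_i)$ arms in expectation, and this remains true for $Y_{z_I}$ when $z_I\ge M$. Two tests disagree only if one of them errs. Hence
\[
\E\hat D\lesssim\sum_{i<I}\frac{z_i}{\pi_i}=\frac{s^2}{C_1}.
\]
Choose $C_1$ so that $\E\hat D\le(\beta s)^2/100$. By \eqref{eq:tele}, the variance of $\hat N$ equals $\E\hat D$. The inequalities of Chebyshev and Markov show that the count accepts with probability at least $0.98$. Its comparisons have expected cost $\lesssim\sum_i\pi_i\kappa_{z_i}=C_1\Xi^2/s^2$. Its first step is free if $z_I\ge M$. Otherwise $z_I\ge\beta s^2$, and that step has expected cost $\lesssim\kappa_{z_{I-1}}\le\Xi^2/z_{I-1}\lesssim\Xi^2/s^2$.

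In both cases a majority accepts with probability at least $0.98$. Over all arms, $Y_{M/2}$ passes in expectation at least $M/2$ optimal arms and at most $3M$ arms. So a candidate that passes is optimal with probability at least $1/6$, and the expected cost of finding a passing candidate is $O(\kappa_{M/2}/M)$. An optimal arm is confirmed with probability at least $0.99$. Thus one of $40$ confirmations succeeds with probability at least $0.99$.

By Lemma~\ref{lem:sums}, the total expected cost is $O(\rho_m\Phi(g))$. For large $C_2$, the limit is exceeded with probability at most $0.01$.
\end{proof}

\subsection{Instance-Wise Upper Bound}
\begin{theorem}\label{thm:upper}
For all $1\le M<K$, $\mu\in\calS$ and $0<\delta\le0.1$,
\[
\calL(\mu,\delta)\le C\,\Phi(h^{(s/2)}).
\]
\end{theorem}
\begin{proof}
Recall that we may assume $n>s$. Then $q+\lceil\beta s\rceil\le n$, so $(\mu^*,h^{(q)})$ is a hint. It is valid for every permutation of $\mu$. Run up to $m_0$ trials with this hint. If none returns an arm, sample all arms equally, using confidence intervals that hold at all times with total error $\delta/10$. Return the first arm whose interval lies strictly above $K-M$ others. This fallback has finite expected cost on every instance in $\calS$.

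The algorithm is $\delta$-PAC by Lemma~\ref{lem:sound}. By Lemma~\ref{lem:trial}, its expected cost on any permutation of $\mu$ is at most $C\Phi(h^{(q)})\sum_m\rho_m10^{1-m}$, plus $10^{-m_0}$ times the expected cost of the fallback. Take $m_0$ large.
\end{proof}

\subsection{One Algorithm for All Instances}
A hint can be learned from a small random subset of the arms. Let $\Phi'=\Phi(h^{(s/8000)})$. The next lemma is proved in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
There is a pilot procedure that takes $K,M,\delta$ and an integer $m\ge1$, and always uses $O(2^m\rho_m)$ samples. If $\mu\in\calS$ and $2^m\ge C\Phi'$, then with probability at least $0.9$ it outputs a valid hint with $\Phi(g)\le2^m$.
\end{lemma}

\begin{theorem}\label{thm:univ}
There is a $\delta$-PAC algorithm, given only $K$, $M$ and $\delta\le0.1$, such that every $\mu\in\calS$ satisfies
\[
\E_\mu[\tau]\le C\,\Phi'\log\log(16+\Phi').
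\]
For arbitrary means in $\mathbb R^K$, the probability that it returns an arm whose mean is below the $M$th largest is at most $\delta$.
\end{theorem}
\begin{remark}\normalfont
The iterated logarithm cannot be dropped. For $K=2$ and $M=1$, every $\delta$-PAC algorithm needs $\Omega(\Delta^{-2}\log\log\Delta^{-1})$ samples along a sequence of gaps $\Delta\to0$ \cite{Farrell,JMNB}. For $M=1$, the algorithms of \cite{AKL,YZZ} pay this price only additively. We do not prove such a refinement for general $M$.
\end{remark}
\begin{proof}
If $n\le s$, return a uniformly random arm. Otherwise, at stage $m=1,2,\dots$, run the pilot. If it outputs a hint with $\Phi(g)\le2^m$, run trial $m$ with that hint. Lemma~\ref{lem:sound} gives the error bounds.

Stage $m$ costs $O(2^m\rho_m)$. Let $m_0$ be the first stage with $2^{m_0}\ge C\Phi'$. By \eqref{eq:res} we have $\Phi'\gtrsim1$, so $2^{m_0}\asymp\Phi'$. Every stage from $m_0$ on returns an arm with conditional probability at least $0.81$. Hence
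\[
\E_\mu\tau\lesssim\sum_m2^m\rho_m\,0.19^{(m-m_0)_+}\lesssim2^{m_0}\rho_{m_0},
\]
which is the stated bound.
\end{proof}

\section{Conclusion}
Identifying one of $M$ optimal arms costs as much as counting them to within order $\delta M$. We computed this cost for every Gaussian instance, up to constant factors in the cost and in $\delta$. The formula contains the gap-entropy theorem, and it shows that the cost of discarding suboptimal arms falls by the factor $M\delta^2$ once $\delta$ exceeds $M^{-1/2}$.

Two questions remain open. One is whether the iterated logarithm in Theorem~\ref{thm:univ} can be made additive for all $M$. The other is the instance-wise cost of finding one of the best $M$ arms when their means differ. Our error guarantee covers that setting, but our complexity bounds do not.

\appendices
\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
(a) The first claim is Gibbs' inequality. For the second, use the average of the two optimal weight vectors.

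(b) Enlarge $A$ to a power of $4$. The claims for $H$, $F_u$ and $V_u$ follow from $k/A\le\lceil k/A\rceil\le k$, since each index $\lceil k/A\rceil$ occurs at most $A$ times. The profile $(Ag'_{\lceil k/A\rceil})_k$ has $G=A^2G(g')$, so for $G$ it suffices to treat $A=1$. Let $w'$ be optimal for $g'$, and put $w_r=\sum_{l\ge r}2^{r-l-1}w_l'$. Then $\sum_rw_r\le1$. If $g_k$ has level $r$ and $g_k'$ has level $l\ge r$, then
\[
g_k\log(e/w_r)\le4^{r+1}\big(\log(e/w_l')+l-r+1\big)\lesssim g_k'\log(e/w_l').
\]
Sum over $k$ and use (a).

(c) Since $\sum_{i\le k}\sqrt{g_i/i}\ge\sqrt{kg_k}$, expanding the square gives $V_u\ge\sum_{k\le u}g_k$. Next, restrict $g$ to $k\le u$, and let $n_r$ count its entries of level $r$. The inequality $\log(ex)\le2\sqrt x$ gives $G\le2(\sum_r\sqrt{H_r})^2$. On the other hand,
\[
\sqrt{V_u}\ge\int_0^\infty\sqrt{\#\{k\le u:\sqrt{g_k}>v\}}\,dv\ge\sum_r2^{r-1}\sqrt{n_r}\ge\frac14\sum_r\sqrt{H_r}.
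\]
For the last claim, let $A=\lceil2x\rceil$, so that $xu\le A\lfloor u\rfloor$. The indices $k$ with $\lceil k/A\rceil=i$ satisfy $g_k\le g_i$ and $\sum k^{-1/2}\le2\sqrt{A/i}$. Hence $V_{xu}\le4AV_u$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sums}}\label{app:sums}
Let $u=\min(\sigma^2,M)$ and $t_*=\max_{k\ge u}g_k\log(2k/u)$. If $u\le k<M$, then $u=\sigma^2$ and the $k$th term is at most $2F_{\sigma^2}$. If $k\ge M$, then $Mg_k\log(2k/u)\le Mg_k\log(2M/u)+kg_k$, and $Mg_k\le kg_k\le H$. Therefore
\begin{equation}\label{eq:tstar}
Mt_*\lesssim MF_{\sigma^2}+H\log(2M/u).
\end{equation}
If $s\le1$, then $u=1$, $t_{z_0}=320t_*$ and $M\le1/\delta\le\Lambda$. So \eqref{eq:tstar} gives $\kappa_{z_0}\lesssim\Phi(g)$.

Let $s>1$. Then $z_i<u$ for all $i<I$. Split the maximum defining $t_{z_i}$ into the range $k\ge u$ and the blocks $z_l\le k<2z_l$. This gives
\[
t_{z_i}\lesssim t_*\Big(1+\log\frac u{z_i}\Big)+\max_{l\ge i:\ z_l<u}(l-i+2)\,g_{\lceil z_l\rceil}.
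\]
The $z_i$ are geometric, so summing over $i$ yields
\[
\Xi\lesssim\sqrt{u\big(G+H\log(M/u)+Mt_*\big)}+\sqrt M\sum_{l:\ z_l<u}\sqrt{z_l\,g_{\lceil z_l\rceil}} .
\]
In the last sum, the terms with $z_l\le2$ total $O(\sqrt{g_1})$. Every other term is $\lesssim\sum_{z_l/2<k\le z_l}\sqrt{g_k/k}$. So the sum is $O(\sqrt{V_u})$. Since $u/s^2=\min(1,\Lambda)$ and $M/u=\max(1,\Lambda)$, the bound \eqref{eq:tstar} gives $\Xi^2/s^2\lesssim\Phi(g)$.

Next, $Mt_{M/2}\lesssim\max_kkg_k\le H$. Hence $\kappa_{M/2}/M\lesssim G/M\le\min(1,\Lambda)G$.

For \eqref{eq:res}, let $k_0=\lceil\beta\sigma\rceil\le\min(k,M)$. Then $MF_{\sigma^2}\ge Mg_{k_0}\log(1+\beta/\sigma)\gtrsim Mg_k/\sigma$. If $s\ge1$, then $\log(1/\delta)\le M/\sigma$. If $s<1$, then $g_k\log(1/\delta)\le H\log(1+\Lambda)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}
Put $B=2^m$ and $p=\min(1,200/\sigma)$. Let $R$ be the largest integer $R\ge0$ with $4^R(M/\sigma+\log(1/\delta))\le B$. If there is none, the pilot outputs nothing. Let $\eps=2^{-R}$, and note that $\log(R+2)\lesssim\rho_m$. The pilot performs the four steps below, and it is cut off after $C_3B\rho_m$ samples, for a large universal $C_3$.

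For the analysis, put $q'=\lfloor s/8000\rfloor$, $q_1=\lfloor s/4\rfloor$, $g'=h^{(q')}$ and $H'=H(g')$. Optimal arms have infinite hardness. Assume $B\ge C\Phi'$. Applying \eqref{eq:res} to $g'$ with $k=q_1+1-q'$ shows that $R$ exists and $4^R\ge h_{q_1+1}$. We also have
\begin{equation}\label{eq:pH}
H'/M\le\Phi',\qquad pH'\log(1/\delta)\lesssim\Phi' .
\end{equation}
The second bound holds because $\log(1/\delta)=\log(s\Lambda)\le\sigma\log(1+\Lambda)$.

\emph{Step 1: estimating $\mu^*$.} Median elimination \cite{EMM} finds an $\eta$-optimal arm among $k$ arms with probability $1-\gamma$, using $O(k\eta^{-2}\log(2/\gamma))$ samples; see \cite{YZZ} for the Gaussian case. Activate $\lceil6K/M\rceil$ arms, drawn uniformly with replacement. For $r=0,\dots,R+2$, do the following, with accuracy $2^{-r}/8$ and failure probability $\gamma=1/(1000(R+3))$ in each call. Run median elimination on the active arms, and estimate the mean of its output by $v_r$. Then estimate every active mean, and discard the arms whose estimates are below $v_r-2^{-r}/2$. Finally, set $\hat\mu=v_{R+2}$. If no arm is left at some point, output nothing.

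With probability at least $0.99$, an optimal arm is activated and the following calls all succeed: the median eliminations, the estimates $v_r$, and the estimates of one fixed optimal arm. That arm then survives, and $|v_r-\mu^*|\le2^{-r}/4$ for all $r$. In particular $|\hat\mu-\mu^*|\le\eps/16$. As long as this event has not failed, an arm of gap at least $2^{-r}$ survives round $r$ with probability at most $\gamma<1/8$. So the expected cost on this event is
\[
\lesssim\frac{\rho_m}M\sum_a\min(\Delta_a^{-2},4^R)\lesssim\rho_m(4^R+H'/M)\lesssim\rho_mB .
\]
We condition on this event from now on.

\emph{Step 2: collecting suboptimal arms.} Select each arm independently with probability $p$. On each selected arm, run $\mathrm{Test}(\hat\mu-3\eps/16,\eps,200\eps^{-2},\delta/8000,w)$ with $w$ uniform on $\{0,\dots,R\}$. Let $A$ be the set of rejected arms. By Lemma~\ref{lem:test}(c), a selected arm of hardness at most $4^R$ enters $A$ with probability at least $0.998$.

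Apply part (b) of that lemma to the optimal arms, part (a) to the $q_1$ hardest suboptimal arms, and part (c) to the rest. By \eqref{eq:pH} and $q_1\log(1/\delta)\le M$, the expected cost is
\[
\lesssim p\Big(M4^R+q_14^R\log\frac1\delta+H'\log\frac{R+1}\delta\Big)\lesssim\rho_mB .
\]

Let $X$ count the members of $A$ that are optimal or among the $q'$ hardest suboptimal arms. Then $\E X\le ps/4000$. We use the maximal inequality for i.i.d.\ nonnegative variables: their running average ever exceeds $x$ times their mean with probability at most $1/x$. Together with Markov's inequality, it shows that with probability at least $0.99$,
\begin{equation}\label{eq:few}
X\le ps/20,\quad\text{and for every $k$ at most $200pk$ of the first $k$ arms of $g'$ are selected.}
\end{equation}

\emph{Step 3: labelling them.} Activate $A$. For each $r=0,\dots,R-1$, run rounds $l=1,2,\dots$ as follows. Estimate each active mean with accuracy $2^{-r}/8$ and failure probability $\gamma_l=2^{-l}/(1000(R+1))$. Remove the arms whose estimates are below $\hat\mu-\frac342^{-r}$, and give them the label $4^{r+1}$. Move to the next $r$ after a round that removes at most half of the active arms. Arms that are never removed get the label $4^R$.

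An accurate estimate removes an arm of hardness at most $4^r$ and retains an arm of hardness at least $4^{r+1}$. Draw the samples for all potential rounds in advance. Independently across arms, all estimates of an arm are accurate with probability at least $0.999$. If such an arm has hardness at most $4^R$, its label is at least its hardness.

By Markov's inequality and a union bound, with probability at least $0.99$ every round retains at most a quarter of its active arms of hardness at most $4^r$. In the last round for $r$, these arms then number at most twice the other active arms. So at most $2\#\{a\in A:\Delta_a^{-2}>4^r\}$ arms survive that round. It follows that, for all $x>0$,
\begin{equation}\label{eq:labels}
\#\{a\in A:\text{the label of $a$ is at least }x\}\le2\,\#\{a\in A:\Delta_a^{-2}\ge x/16\}.
\end{equation}
The active set halves between rounds with the same $r$. By \eqref{eq:few} and \eqref{eq:pH}, this step therefore costs
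\[
\lesssim\rho_m\sum_{a\in A}\min(\Delta_a^{-2},4^R)\le\rho_m(4^RX+200pH')\lesssim\rho_mB .
\]

\emph{Step 4: the hint.} List each label $\lceil4/p\rceil$ times, sort the list, and delete its $q$ largest entries. Call the result $g$, and output $(\hat\mu,g)$ if $g_{\lceil\beta s\rceil}>0$.

We first bound $\Phi(g)$. By \eqref{eq:few}, the integer $2X\lceil4/p\rceil$ is at most $s/2$, and hence at most $q$. So \eqref{eq:few} and \eqref{eq:labels} give
\[
\#\{k:g_k\ge x\}\le2000\,\#\{k:g_k'\ge x/16\}\qquad\text{for all }x>0 .
\]
That is, $g_k\le16\,g'_{\lceil k/2000\rceil}$. By Lemma~\ref{lem:profile}(b), $\Phi(g)\lesssim\Phi'$, so $\Phi(g)\le B$ when $C$ is large.

It remains to check validity. Each suboptimal arm outside the $q_1$ hardest is \emph{recorded}, meaning that it enters $A$ and all its estimates in Step 3 are accurate, independently with probability at least $0.99p$. Order these arms by decreasing hardness, and let $N_0=q-q_1+1\ge\sigma/4$. With probability at least $0.98$, for every $N\ge N_0$, at least $pN/2$ of the first $N$ are recorded. For $p=1$, this is the maximal inequality applied to the failures. For $p<1$, let $T_N$ be the number recorded among the first $N$. Ville's inequality for the supermartingale $\exp(0.38pN-T_N/2)$ bounds the failure probability by $e^{-0.13pN_0}\le e^{-6}$.

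For $q+k\le n$, take $N=q-q_1+k$. Before the deletion, the list has at least $2N\ge q+k$ entries that are at least $h_{q+k}$. Hence $g_k\ge h_{q+k}$, and in particular $g_{\lceil\beta s\rceil}>0$. Also $g_1\le4^R$, so $|\hat\mu-\mu^*|\le g_1^{-1/2}/16$. The hint is therefore valid.

The failure probabilities above total at most $0.05$. For large $C_3$, Markov's inequality shows that the cutoff adds at most $0.05$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{GK} A. Garivier and E. Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016.
\bibitem{CL} L. Chen and J. Li, ``Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture,'' in \emph{Proc. COLT}, 2016.
\bibitem{AKL} P. M. Aronow, N. Kallus, and P. Lopatto, ``A positive resolution of the gap-entropy conjecture,'' arXiv:2609.10529, 2026.
\bibitem{YZZ} J. Yao, J. Zhao, and X. Zhou, ``Gap entropy and almost instance-wise optimal best-arm identification,'' arXiv:2609.13703, 2026.
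\bibitem{Truong} L. V. Truong, ``Optimal best-arm identification under fixed confidence with multiple optima,'' arXiv:2505.15643, 2025.
\bibitem{DK} R. Degenne and W. M. Koolen, ``Pure exploration with multiple correct answers,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{SJR} M. Simchowitz, K. Jamieson, and B. Recht, ``The Simulator: Understanding adaptive sampling in the moderate-confidence regime,'' in \emph{Proc. COLT}, 2017.
\bibitem{CLQ} L. Chen, J. Li, and M. Qiao, ``Towards instance optimal bounds for best arm identification,'' in \emph{Proc. COLT}, 2017.
\bibitem{CLQk} L. Chen, J. Li, and M. Qiao, ``Nearly instance optimal sample complexity bounds for top-$k$ arm selection,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{RK} A. Roy Chaudhuri and S. Kalyanakrishnan, ``PAC identification of a bandit arm relative to a reward quantile,'' in \emph{Proc. AAAI}, 2017.
\bibitem{KJ} J. Katz-Samuels and K. Jamieson, ``The true sample complexity of identifying good arms,'' in \emph{Proc. AISTATS}, 2020.
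\bibitem{dH} R. de Heide, J. Cheshire, P. M\'enard, and A. Carpentier, ``Bandits with many optimal arms,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Ji} K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu, ``Bandits with multiple optimal arms: Minimax regret and non-adaptivity,'' arXiv:2609.38659, 2026.
\bibitem{LV} J. C. H. Lee and P. Valiant, ``Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins,'' in \emph{Proc. SODA}, 2021.
\bibitem{GLX} Y. Gu, X. Li, and Y. Xu, ``Tight bounds for noisy computation of high-influence functions, connectivity, and threshold,'' arXiv:2502.04632, 2025.
\bibitem{FMT} V. Feldman, A. McMillan, and K. Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{Proc. FOCS}, 2021.
\bibitem{Giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, pp. 607--617, 2008.
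\bibitem{EMM} E. Even-Dar, S. Mannor, and Y. Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol. 7, pp. 1079--1105, 2006.
\bibitem{KKS} Z. Karnin, T. Koren, and O. Somekh, ``Almost optimal exploration in multi-armed bandits,'' in \emph{Proc. ICML}, 2013.
\bibitem{VV} G. Valiant and P. Valiant, ``An automatic inequality prover and instance optimal identity testing,'' \emph{SIAM J. Comput.}, vol. 46, pp. 429--455, 2017.
\bibitem{KCG} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol. 17, pp. 1--42, 2016.
\bibitem{Farrell} R. H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol. 35, pp. 36--72, 1964.
\bibitem{JMNB} K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck, ``lil'UCB: An optimal exploration algorithm for multi-armed bandits,'' in \emph{Proc. COLT}, 2014.
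\end{thebibliography}
\end{document}
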